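# Randomized Line Aggregation against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The known randomized algorithms for online aggregation on a line rely on a secret grid offset, which their first service reveals. We ask whether randomization still helps when the requests can react to the services, that is, against an adaptive online adversary. We show that it does, but not for free. For linear delays, we give a $3.94$-competitive algorithm, which is below the deterministic lower bound of $4$, and we prove a lower bound of $1/(1-3^{-1/3})>3.26$. For deadlines, we give a memoryless $\gamma$-competitive algorithm, where $\gamma\approx3.146$ solves $\gamma-\ln\gamma=2$, and we prove a lower bound strictly above the oblivious optimum $e$. Thus the oblivious, adaptive and deterministic ratios of the deadline problem are all different. We also determine the optimal ratios of scale-free memoryless rules in which each request acts alone: they are exactly $\gamma$ for deadlines and $\gamma+1$ for delays.

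## 1 Introduction

In Line Aggregation with Delays (LAD), requests appear over time on a half-line. A service of length $y$ costs $y$ and clears all requests in $[0,y]$, and every request pays for the time it waits. The deterministic algorithm Balance is $5$-competitive (Bienkowski et al. 2013), and no deterministic algorithm has a ratio below $4$ (Bienkowski et al. 2016). Lu, Ren, Liu and Tang (2026) broke this barrier with Randomized Balance (RB). It restricts its service lengths to a randomly shifted geometric grid and is $(e+1)$-competitive.

That guarantee assumes that the requests are fixed in advance. A service, however, is a public event: customers see the delivery before they place their next order. This matters for RB because a single service length determines its whole grid. We show that an adversary who watches RB forces a ratio above $5.88$, which is worse than Balance. This raises the following question.

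> *Does randomization help in line aggregation when the requests can react to the services?*

The standard model for this question is the *adaptive online adversary* of Ben-David et al. (1994). It sees the algorithm's past actions, but must serve its own requests online. To our knowledge, this model has not been studied for line aggregation.

Our first result is a memoryless algorithm with no grid. Each request calls a service on its own and multiplies its location by a fresh truncated Pareto variable. For deadlines, this already beats every deterministic algorithm. For delays it achieves $\gamma+1\approx4.146$, and we prove that no rule of this form does better.

Our second and main result goes below $4$ for delays. We apply the same multiplier to the budgets of groups of requests. Each group divides its budget between service and waiting, so that the adversary must pay for either a long service or substantial delay.

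Finally, we prove lower bounds for all algorithms. Table 1 compares the results with the published bounds.

**Table 1.** Bounds on the optimal competitive ratio.

| | Deterministic | Oblivious | Adaptive, previous | Adaptive, this paper |
|---|---|---|---|---|
| Delays | $[4,5]$ | $[e,\ e+1]$ | $[e,5]$ | $[3.26,\ 3.94]$ |
| Deadlines | $4$ | $e$ | $[e,4]$ | $[e+10^{-5},\ 3.147]$ |

Our contributions are the following.

1. We give a memoryless algorithm with ratio $\gamma$ for deadlines and $\gamma+1$ for delays, and prove that it is optimal in its class (Theorems 2 and 3).
2. We give a $3.94$-competitive algorithm for LAD against adaptive adversaries (Theorem 4).
3. We prove adaptive lower bounds of $3.26$ for delays and $e+10^{-5}$ for deadlines (Theorems 5 and 6).

## 2 Related Work

**Line Aggregation.** LAD is the path case of multi-level aggregation. For deadlines on a line, the optimal deterministic ratio is $4$ (Bienkowski et al. 2016), and the optimal ratio against an oblivious adversary is $e$ (Lu 2026). Our proof of Theorem 2 follows their scheme of charging a service to the benchmark service that cleared its trigger. Bienkowski et al. (2016) also give a doubling algorithm for instances with a single release time, which chooses services by looking ahead at future delay. Our groups use a related lookahead. Our general lower bounds modify the hard distributions of Lu et al. (2026) and Lu (2026).

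**Adaptive Adversaries.** Randomization gives no advantage against an adaptive adversary that may serve its requests offline (Ben-David et al. 1994). Against the adaptive online adversary, the answer depends on the problem. It gives no advantage for paging (Raghavan and Snir 1994), whereas it does for packet scheduling (Bienkowski, Chrobak and Jeż 2011). We borrow the idea of acting with probability inversely proportional to cost from the Harmonic algorithm of Raghavan and Snir and the coin-flipping algorithm of Westbrook (1994).

**Online Bidding.** The constants $4$ and $e$, and the shifted grid, come from online bidding (Chrobak et al. 2008). Lemma 1 below can be read as a bidding strategy that remains effective when an opponent may raise the current bid at any time.

## 3 Preliminaries

**Line Aggregation.** A request $r=(\tau,x,w)$ has an arrival time $\tau$, a location $x>0$ and a delay rate $w>0$. It is *pending* until a service of length at least $x$ clears it. If this happens at time $t$, its delay cost is $w(t-\tau)$. All requests must be cleared. We write $\mathrm{service}(\cdot)$ for the total length of a solution's services, $\mathrm{delay}(\cdot)$ for its total delay cost, and $\mathrm{cost}(\cdot)$ for their sum. In the *deadline variant*, each request announces a deadline by which it must be cleared, and waiting is free. Events with the same time stamp are processed in the order in which they occur.

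**Performance Guarantees.** An *adaptive adversary* $\mathcal Q$ releases a bounded number of requests and serves its own copy of them. Its releases and services may depend on everything the algorithm has done so far, but not on the algorithm's future random choices. At a deadline, $\mathcal Q$ acts first. The algorithm does not see the services of $\mathcal Q$.

An algorithm $\mathcal A$ is *$\rho$-competitive against adaptive adversaries* if
$$\mathbb E[\mathrm{cost}(\mathcal A)]\le\rho\,\mathbb E[\mathrm{cost}(\mathcal Q)]\quad\text{for every }\mathcal Q.$$
An oblivious adversary is the special case that fixes an instance and follows an optimal solution $\mathrm{OPT}$. For deterministic algorithms, the two notions coincide.

**Clocks.** Our algorithms use exponential clocks. If a clock has rate $\lambda(t)$ and $H(t)\ge0$, both determined by the history before $t$, then the standard compensation formula (Brémaud 1981) gives
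$$\mathbb E\sum_{\text{ring times }t}H(t)=\mathbb E\int_0^\infty H(t)\lambda(t)\,dt.\tag{1}$$

**The Randomized Balance Algorithm.** RB draws $U$ uniformly from $[0,1]$ and sets $b_i=e^{i+U}$ for $i\in\mathbb Z$. Level $b_i$ is *tight* when the pending requests in $[0,b_i]$ have accumulated delay $b_i/e$. RB then serves the largest tight level.

**Theorem 1.** *Against adaptive adversaries, the competitive ratio of RB is at least $e(e+1)/(e-1)>5.88$.*

*Proof.* The adversary releases a request at location $1$ and serves it at once. The service of RB reveals the grid. The adversary then simultaneously releases requests at $(1+\varepsilon)b_i$ with rates $2^{-i}$, for $i=0,\dots,N$, and serves them all at once. It pays $1+(1+\varepsilon)b_N$ in total.

Suppose that requests $i,\dots,N$ are pending for RB. Level $b_{i+1}$ becomes tight when request $i$ has accumulated delay $b_i$. Until then, the total pending delay is at most $2b_i<b_{i+2}/e$, so no higher level is tight. Hence RB pays $\sum_{i=0}^N(b_{i+1}+b_i)$. Let $N\to\infty$ and $\varepsilon\to0$. ∎

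## 4 Memoryless Algorithm

We first introduce the multiplier that replaces the grid in both of our algorithms.

**Multipliers and Chains.** For $c>1$, a *$c$-multiplier* is a random variable $Z=\min\{c,1/V\}$, where $V$ is uniform on $(0,1]$. Thus
$$\Pr[Z\ge z]=1/z\quad(1\le z\le c),\qquad \mathbb E[Z]=1+\ln c.$$
A *chain* is a random sequence $(x_1,Z_1),(x_2,Z_2),\dots$ with two properties:

- Whether the $i$-th term exists, and the value $x_i>0$, are determined before the fresh $c$-multiplier $Z_i$ is drawn.
- $x_{i+1}\ge x_iZ_i$.

In all other respects, the $x_i$ may be chosen adaptively.

**Lemma 1.** *For every chain and every fixed nonincreasing function $h:(0,\infty)\to[0,\infty)$,*
$$\mathbb E\sum_i x_i\,h(x_i)\le\frac c{c-1}\int_0^\infty h(x)\,dx.$$

*Proof.* Fix $a>0$, and let $E_i$ be the event that $x_i\in[a/c,a)$ and $x_iZ_i\ge a$. These events are disjoint, because after $E_i$ all terms are at least $a$. Given the past and $x_i\in[a/c,a)$, the event $E_i$ has probability $x_i/a$. Therefore
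$$\mathbb E\sum_i x_i\mathbf 1[a/c\le x_i<a]\le a.$$
Summing over $a=A,A/c,A/c^2,\dots$ gives $\mathbb E\sum_i x_i\mathbf 1[x_i<A]\le cA/(c-1)$. Taking a limit from above gives the same bound for $\mathbf 1[x_i\le A]$.

Finally, $h(x)=\int_0^\infty\mathbf 1[h(x)>u]\,du$, and each set $\{x:h(x)>u\}$ is an initial interval. Integrating over $u$ proves the lemma. ∎

**Algorithm Description.** Let $\gamma=3.146\ldots$ be the root of $\gamma-\ln\gamma=2$ that exceeds $1$. A $\gamma$-multiplier has mean $\gamma-1$. Harmonic Calling (HC) needs no counters and no communication between requests.

> **Algorithm 1: Harmonic Calling (HC)**
>
> 1. Each pending request $(\tau,x,w)$ *calls* at rate $\frac{\gamma}{\gamma-1}\cdot\frac wx$. In the deadline variant, it calls at its deadline if it is still pending, and ties are handled one at a time.
> 2. When a request at $x$ calls, draw a fresh $\gamma$-multiplier $Z$ and serve length $xZ$.

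**Theorem 2.** *Against adaptive adversaries, HC is $\gamma$-competitive for deadlines and $(\gamma+1)$-competitive for LAD.*

*Proof.* A call is *late* if $\mathcal Q$ has already cleared the caller, and *early* otherwise. Assign each late call to the service of $\mathcal Q$ that cleared the caller.

Fix a service of $\mathcal Q$ of length $A$, and condition on the history up to it. Every caller assigned to it lies in $[0,A]$ and was released before it. Each such caller has therefore survived all earlier calls assigned to this service, so these calls form a chain. By Lemma 1 with $h=\mathbf 1_{(0,A]}$, their expected total length is at most
$$(\gamma-1)\cdot\frac{\gamma}{\gamma-1}A=\gamma A.$$
Thus late calls cost at most $\gamma\,\mathbb E[\mathrm{service}(\mathcal Q)]$ in expectation. With deadlines, every call is late, which proves the first claim.

With delays, a pending request generates expected service cost at rate $\gamma w$. By (1), early calls cost at most $\gamma\,\mathbb E[\mathrm{delay}(\mathcal Q)]$ in expectation, and
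$$\mathbb E[\mathrm{service}(\mathrm{HC})]=\gamma\,\mathbb E[\mathrm{delay}(\mathrm{HC})].$$
Hence $\mathbb E[\mathrm{cost}(\mathrm{HC})]\le(1+1/\gamma)\cdot\gamma\,\mathbb E[\mathrm{cost}(\mathcal Q)]$. ∎

**Lower Bound.** A *calling rule* is Algorithm 1 with the call rate replaced by $\theta w/x$, for any $\theta>0$, and with an arbitrary distribution for $Z\ge1$. This is the form a rule must take if each request acts alone, has no memory, clears itself when it calls, and has no preferred units of length or time.

**Theorem 3.** *Every calling rule has competitive ratio at least $\gamma$ for deadlines and at least $\gamma+1$ for LAD, even against an oblivious adversary.*

The hard instance is a dense sequence of requests followed by one isolated request. The dense part punishes multipliers that are often small, and the isolated request punishes concentrated ones. The proof is in the supplementary material.

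## 5 Grouping Algorithm

By Theorem 3, calling rules cannot reach a ratio of $4$ for LAD. In this section we go below $4$ by letting requests cooperate. Set
$$c=2.94,\qquad\rho=c+1,\qquad m=1+\ln c,\qquad\kappa=\frac{\ln c}{c}.$$

**Groups and Budgets.** A *group* consists of a set $B$ of *members* and a *budget* $G>0$. Let $R(y)$ be the total delay rate of the members located strictly beyond $y$. When the group is opened, it performs one service of a length $y$ that attains
$$\lambda=\min_{0\le y\le G}\frac{R(y)}{(1+\kappa)G-y}.\tag{2}$$
The minimum is attained at $0$ or at the location of a member. The members beyond $y$ are *waiting*, and the group receives a clock of rate $\lambda$. The set $B$ and the function $R$ remain fixed while the group is open.

If the group has waiting members and is left alone, its service and its expected delay until it rings add up to $(1+\kappa)G$. Among all lengths up to $G$, rule (2) picks the one for which this amount buys the most time.

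**Algorithm Description.** Harmonic Grouping (HG) starts each request in its own group with a tiny budget. When a group rings, its budget is multiplied, and it absorbs every group whose budget does not exceed the new value.

> **Algorithm 2: Harmonic Grouping (HG)**
>
> 1. When the $i$-th request $r=(\tau,x,w)$ arrives, open the group $(\{r\},\,10^{-3}2^{-i}x)$.
> 2. When a group with budget $G$ rings:
>    - draw a fresh $c$-multiplier $Z$;
>    - close every open group with budget at most $GZ$, including the one that rang;
>    - let $B$ be the set of their waiting members, and open the group $(B,GZ)$.
> 3. Discard a newly opened group if it has no waiting member.

A waiting member may happen to be cleared by the service of another group. HG ignores this, and we continue to count its delay. Every pending request is waiting in some open group, and the member sets of open groups are disjoint.

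The algorithm is feasible. Each ring of a request's group multiplies the budget by $c$ with probability $1/c$, and a group whose budget exceeds all locations has no waiting member. So almost surely there are finitely many rings. Since every open group has $\lambda>0$, eventually no group remains.

**Theorem 4.** *HG is $3.94$-competitive for LAD against adaptive adversaries.*

We express both players' costs in terms of rings. In a sum over rings, $G$ and $y$ refer to the group that rings.

**Lemma 2.** $\displaystyle\mathbb E[\mathrm{cost}(\mathrm{HG})]\le10^{-3}\,\mathbb E[\mathrm{service}(\mathcal Q)]+(m+\kappa)\,\mathbb E\sum_{\rm rings}G.$

*Proof.* A group pays $y$ when it is opened. It then pays delay at rate $R(y)=\lambda((1+\kappa)G-y)$. By (1),
$$\mathbb E[\mathrm{cost}(\mathrm{HG})]\le\mathbb E\Big[\sum_{\rm groups}y+\sum_{\rm rings}\big((1+\kappa)G-y\big)\Big]\le\mathbb E\Big[\sum_{\rm groups}G+\kappa\sum_{\rm rings}G\Big].$$
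The second inequality holds because a group rings at most once and $y\le G$.

The groups opened at arrivals have total budget at most $10^{-3}$ times the largest location, and $\mathcal Q$ must serve that location. Every other group is opened at a ring, with conditional expected budget $mG$. ∎

At any moment, the *witness* of an open group is the longest service of $\mathcal Q$ so far that cleared $\mathcal Q$'s copy of one of its members, waiting or not. Ties go to the earliest service. Let $A$ be the length of the witness, with $A=0$ if there is none. For a ring, we use the witness just before the ring.

**Lemma 3.** $\displaystyle\mathbb E\sum_{\rm rings}\big((1+\kappa)G-A\big)\mathbf 1[A\le G]\le\mathbb E[\mathrm{delay}(\mathcal Q)].$

*Proof.* All members beyond $A$ are still pending for $\mathcal Q$, so $\mathcal Q$ pays delay on this group's members at rate at least $R(A)$. If $A\le G$, then (2) gives $R(A)\ge\lambda((1+\kappa)G-A)$. Sum over the open groups, whose member sets are disjoint, and apply (1). ∎

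**Lemma 4.** *Fix a service $s$ of $\mathcal Q$. The pairs $(G,Z)$ of the rings with witness $s$ form a chain.*

*Proof.* The budget and the witness of a ring are determined before its multiplier is drawn.

Consider a ring $(G,Z)$ with witness $s$, and a later ring with witness $s$ and budget $G'$. The later group has a member $r$ that was cleared by $s$. Hence $r$ arrived before $s$, and so before the earlier ring. From its arrival until the later ring, $r$ is always a member of an open group, and the budget of its group never decreases. Immediately after the earlier ring, every open group has budget at least $GZ$. Thus $G'\ge GZ$. ∎

*Proof of Theorem 4.* For $A\ge0$, define
$$h_A(G)=\begin{cases}m+\kappa,&G<A,\\ \max\{\rho A/G-c,\ 0\},&G\ge A.\end{cases}$$
Since $c\kappa=m-1$, we have $\rho(1+\kappa)-(m+\kappa)=c$. Every ring therefore satisfies
$$(m+\kappa)G\le\rho\big((1+\kappa)G-A\big)\mathbf 1[A\le G]+G\,h_A(G).\tag{3}$$
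By Lemma 3, the first terms on the right sum to at most $\rho\,\mathbb E[\mathrm{delay}(\mathcal Q)]$ in expectation.

The second term vanishes when $A=0$. For $A>0$, the function $h_A$ is nonincreasing, because $h_A(A)=1\le m+\kappa$. Moreover,
$$\int_0^\infty h_A(G)\,dG=A\Big(m+\kappa+\rho\ln\frac\rho c-1\Big)=\rho A\Big(\kappa+\ln\frac\rho c\Big).$$
Fix a service of $\mathcal Q$ of length $A$, and condition on the history up to it. By Lemmas 1 and 4, the second terms of the rings it witnesses have expected sum at most
$$\frac c{c-1}\,\rho\Big(\kappa+\ln\frac\rho c\Big)A\le\frac{2.94}{1.94}\cdot3.94\cdot(0.36681+0.29278)\,A\le3.939\,A.$$
Summing (3) over all rings and applying Lemma 2 gives
$$\mathbb E[\mathrm{cost}(\mathrm{HG})]\le3.94\,\mathbb E[\mathrm{delay}(\mathcal Q)]+(3.939+0.001)\,\mathbb E[\mathrm{service}(\mathcal Q)].\qquad∎$$

**Remark.** The parameter $\kappa$ guards against adaptivity. After seeing a budget $G$ slightly above $A$, the adversary may wait for one more ring. With $\kappa=0$, rule (2) would guarantee it a cost of only $G-A$ for doing so. The extra term $\kappa G$ charges the adversary for this option.

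## 6 Lower Bounds

The option described in the remark is useful against every algorithm. The next adversary deliberately serves one step too short, and waits for the algorithm to take that step.

**Theorem 5.** *No algorithm for LAD has competitive ratio below $1/(1-3^{-1/3})>3.26$ against adaptive adversaries.*

*Proof.* Let $q=3^{1/3}$. Then $q^j\ge j$ for every integer $j\ge1$: this is immediate for $j\le3$, and $(j+1)/j<q$ for $j\ge3$.

Fix integers $N,M$ and a real $R>1$. In phase $p=1,\dots,M$, the adversary $\mathcal Q$ acts as follows.

1. It privately draws $K\in\{0,\dots,N\}$ with $\Pr[K\ge i]=q^{-i}$.
2. It releases requests $r_0,\dots,r_N$, where $r_i$ has location $q^i$ and rate $w_i=R^{p(N+1)-i}$.
3. It immediately serves length $q^{K-1}$ if $K<N$, and length $q^N$ if $K=N$.
4. It ends the phase as soon as the algorithm $\mathcal A$ clears $r_K$.

After the last phase, $\mathcal Q$ serves length $q^N$. If $\mathcal A$ is competitive at all, its expected cost is finite, since another adversary could issue the same requests and pay only $Mq^N$.

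Fix a phase, and condition on the earlier phases and on all random choices of $\mathcal A$. In the run with $K=N$, let $0=i_1<\dots<i_n$ be the successive values of the lowest index of this phase that is pending for $\mathcal A$. Put $i_{n+1}=N+1$. *Stage* $k$ is the period during which this index is $i_k$. Let $d_k$ be its duration multiplied by $w_{i_k}$. The algorithm learns nothing about $K$ before the phase ends, so stage $k$ takes place, unchanged, exactly when $K\ge i_k$.

*Service cost.* Stage $k$ ends with a service of length at least $q^{i_{k+1}-1}$. The expected service cost of $\mathcal A$ in the phase is therefore at least
$$\sum_k q^{i_{k+1}-i_k-1}\ge\frac1q\sum_k(i_{k+1}-i_k)=\frac{N+1}q.$$
Since $\mathbb E[q^K]=1+N(1-1/q)$, the expected service cost of $\mathcal Q$ in the phase is at most $N(q-1)/q^2+2$.

*Delay cost.* The expected delay cost of $\mathcal A$ in the phase is at least $\sum_kq^{-i_k}d_k$. During stage $k$, the request $r_{i_k}$ is pending for $\mathcal Q$ only if $K=i_k<N$. This has probability at most $(1-1/q)q^{-i_k}$. All other requests pending for $\mathcal Q$, including those of earlier phases, have rates that are distinct powers of $R$ below $w_{i_k}$. Their total rate is at most $w_{i_k}/(R-1)$. Summing over stages and phases gives
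$$\mathbb E[\mathrm{delay}(\mathcal Q)]\le\Big(1-\frac1q+\frac1{R-1}\Big)\mathbb E[\mathrm{delay}(\mathcal A)].$$

Let $\rho'<q/(q-1)$. Choose $R$ and $N$ large, and then $M$ so large that the final service is negligible. Then $\mathbb E[\mathrm{service}(\mathcal A)]>\rho'\,\mathbb E[\mathrm{service}(\mathcal Q)]$ and $\mathbb E[\mathrm{delay}(\mathcal A)]\ge\rho'\,\mathbb E[\mathrm{delay}(\mathcal Q)]$. Hence $\mathcal A$ is not $\rho'$-competitive. ∎

With deadlines, the adversary cannot wait, but it can still predict. An algorithm with ratio close to $e$ must multiply its service length by about $e$ at almost every step, so its next two services can be foreseen. The supplementary material turns this observation into a proof of the following theorem.

**Theorem 6.** *No algorithm for the deadline variant has competitive ratio below $e+10^{-5}$ against adaptive adversaries.*

By Theorems 2 and 6, the adaptive ratio for deadlines lies strictly between the oblivious ratio $e$ and the deterministic ratio $4$.

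## 7 Conclusion

Randomization beats determinism in line aggregation even when the requests react to the services, for both delays and deadlines. The shifted grid does not survive this feedback, but fresh truncated Pareto multipliers do. Our bounds are tight for calling rules. For general algorithms, the exact ratios remain open within $[3.26,3.94]$ and $(e,\gamma]$. Rule (2) relies on the linearity of the delays, and extending Theorem 4 to other delay functions is a further question.

# Supplementary Material

## Proof of Theorem 3

Fix a calling rule. We may assume that $\mu=\mathbb E[Z]$ is finite, since otherwise a single request has infinite expected cost. Put $L=\ln Z$ and $a=\mathbb E[L]$, and define
$$\sigma=\sup_{d>0}\ \frac\mu a\Big(e^{-d}+\mathbb E\min\{L,d\}\Big),$$
with $\sigma=\infty$ if $a=0$.

**Lemma 5.** *In both variants, the supremum over instances of the rule's expected service cost divided by $\mathrm{cost}(\mathrm{OPT})$ is at least $\sigma$.*

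*Proof.* Fix $d>0$ and positive integers $k,n$. Let $\varepsilon=d/k$ and $J=\lfloor L/\varepsilon\rfloor+1$. Draw an integer $D\ge0$ with $\Pr[D=j]=\Pr[J>j]/\mathbb E[J]$.

The renewal process that starts at $D$ and has increments distributed as $J$ is stationary. It visits each nonnegative integer with probability $1/\mathbb E[J]$. Its first point beyond $n$ is at most $n+k$ with probability $\Pr[D<k]=\mathbb E\min\{J,k\}/\mathbb E[J]$.

At time $0$, release a request at $e^{i\varepsilon}$ for each $i$ with $D\le i\le n$, and for $i=n+k$. Give it rate $R^{-i}$, or deadline $i+1$ in the deadline variant. Then $\mathrm{cost}(\mathrm{OPT})\le e^{(n+k)\varepsilon}$.

With deadlines, every call is made by the lowest pending request. With delays, this holds with probability tending to $1$ as $R\to\infty$. A call by request $i$ clears exactly the pending indices below $i+J$. Thus the callers up to $n$ are the renewal points, and request $n+k$ calls whenever the next renewal point is at most $n+k$. In the limit, the expected service cost, averaged over $D$, is at least
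$$\frac\mu{\mathbb E[J]}\Big(\sum_{i=0}^ne^{i\varepsilon}+e^{(n+k)\varepsilon}\,\mathbb E\min\{J,k\}\Big).$$
Some value of $D$ attains at least the average. Dividing by $e^{(n+k)\varepsilon}$ and letting $n\to\infty$ gives
$$\frac\mu{\mathbb E[\varepsilon J]}\Big(\frac{\varepsilon e^{-d}}{1-e^{-\varepsilon}}+\mathbb E\min\{\varepsilon J,d\}\Big).$$
Since $|\varepsilon J-L|\le\varepsilon$, letting $k\to\infty$ proves the lemma. ∎

**Lemma 6.** $\sigma\ge\gamma$.

*Proof.* Assume that $\sigma$ is finite, and write $\sigma=\mu(1+b/a)$. With $(z)_+=\max\{z,0\}$, the definition of $\sigma$ gives $\mathbb E(L-d)_+\ge e^{-d}-b$ for all $d>0$. Since $e^L=1+L+\int_0^\infty e^t(L-t)_+\,dt$, we obtain
$$\mu\ge1+a+\int_0^\infty(1-be^t)_+\,dt.$$
As $\mu$ is finite, $b>0$. If $b\ge1$, then $\sigma\ge(1+a)(1+1/a)\ge4$.

If $b<1$, the display gives $\mu\ge a+v$, where $v=b-\ln b$. Hence
$$\sigma\ge(a+v)(1+b/a)\ge(\sqrt v+\sqrt b)^2.$$
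Put $u=\sqrt{\gamma b}$. Using $\gamma-\ln\gamma=2$, we get
$$v-(\sqrt\gamma-\sqrt b)^2=2(u-1-\ln u)\ge0.$$
Thus $\sqrt v+\sqrt b\ge\sqrt\gamma$. ∎

*Proof of Theorem 3.* Lemmas 5 and 6 prove the claim for deadlines. For delays, let $\beta=\theta\mu$. By (1), the rule's expected service cost is $\beta$ times its expected delay cost. Its ratio is therefore at least $(1+1/\beta)\gamma$.

For a second instance, let $R\ge2$ and $\delta>0$. Release $n$ requests at location $1$, where request $i$ has rate $R^i$ and request $i+1$ arrives $\delta R^{-i}$ after request $i$. A single service at the last arrival costs at most $1+n\delta R/(R-1)$, including delay.

Between arrivals $i$ and $i+1$, the total call rate is at most $2\theta R^i$. With probability at least $e^{-2\theta\delta}$ no call occurs in this period, and then request $i$ accumulates delay $\delta$. So the rule's expected cost is at least $(1+\beta)(n-1)\delta e^{-2\theta\delta}$. Letting $n,R\to\infty$ and then $\delta\to0$ shows that the ratio is at least $1+\beta$.

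Finally, $\max\{1+\beta,\ (1+1/\beta)\gamma\}\ge\gamma+1$ for every $\beta>0$. ∎

## Proof of Theorem 6

**Phases.** Fix $\varepsilon>0$ and integers $N,M$. Let $x_i=e^{i\varepsilon}$ and $\eta=5\cdot10^{-5}$. We nest $M$ phases in time as in Lu (2026). A phase with start time $T$ and time unit $\Delta$ releases $r_0,\dots,r_N$, where $r_i$ has location $x_i$ and deadline $T+(i+1)\Delta$.

To *end the phase after $r_j$* means to start the next phase $\Delta/2$ after the deadline of $r_j$, with time unit $\Delta/(4(N+2))$. In place of phase $M+1$, the adversary serves length $x_N$. All later phases together last less than $\Delta/2$, so this final service meets every remaining deadline.

**The Adversary.** Within a phase, put $i_1=0$. Let $i_{k+1}$ be the lowest index of the phase that is pending for $\mathcal A$ just after the deadline of $r_{i_k}$, or $N+1$ if there is none. Write $u_k=e^{i_k\varepsilon}$.

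At the start of the phase, $\mathcal Q$ privately draws $K\in\{0,\dots,N\}$ with $\Pr[K\ge i]=1/x_i$, and serves length $x_K$. Just after the deadline of $r_K$, it knows the index $k$ with $i_k\le K<i_{k+1}$, and it knows $u_{k+1}$.

If $i_{k+1}\le N$, then with probability $\eta$ it *prolongs* the phase: it serves length $3u_{k+1}$ at once, and ends the phase after the last request that this service reaches. Otherwise, it ends the phase after $r_K$.

**The Costs of a Phase.** Condition on the earlier phases and on the random choices of $\mathcal A$. The run in which the phase lasts through all its deadlines determines $i_1<\dots<i_{n+1}=N+1$. The actual run agrees with it until the phase ends. Put $z_k=u_{k+1}/u_k>1$. Let $C_{\mathcal A}$ and $C_{\mathcal Q}$ be the conditional expected costs in this phase.

Call $k$ *good* if $z_k\in[2.5,3]$, and *bad* otherwise. Call $k$ *regular* if $k\le n-2$ and $k$, $k+1$, $k+2$ are all good. Let $S$, $S_{\rm bad}$ and $S_{\rm reg}$ be the sums of $z_k$ over all, bad and regular indices, respectively.

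The algorithm performs a service of length at least $e^{-\varepsilon}u_{k+1}$ by the deadline of $r_{i_k}$, and for $k>1$ it does so after the deadline of $r_{i_{k-1}}$. Call it service $k$. It is paid whenever $K\ge i_k$, which has probability $1/u_k$.

For $k<n$, the event that $i_k\le K<i_{k+1}$ and the phase is prolonged has probability $\eta(z_k-1)/u_{k+1}$. If $k$ is regular, then $u_{k+2}\le3u_{k+1}$, so on this event $\mathcal A$ also pays for services $k+1$ and $k+2$. Their total length is at least $e^{-\varepsilon}(2.5+2.5^2)u_{k+1}$. Therefore
$$e^\varepsilon C_{\mathcal A}\ge S+8.75\,\eta\sum_{k\text{ regular}}(z_k-1).$$
Since $\mathbb E[x_K]=1+N(1-e^{-\varepsilon})\le1+\sum_k\ln z_k$, we also have
$$C_{\mathcal Q}\le1+\sum_k\ln z_k+3\eta\sum_k(z_k-1)\le1+0.37\,S.$$

**Comparison.** We use three elementary estimates.

- For all $z>1$ we have $z-e\ln z\ge0$. For $z\notin[2.5,3]$ we have $z-e\ln z\ge0.003z$. Since $(\ln z)/z$ is unimodal, it suffices to check this at the two endpoints.
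- For $z\ge2.5$ we have $(8.75-3e)(z-1)\ge0.35z$. Also, $3e<8.2$.
- We have $S-S_{\rm reg}\le7S_{\rm bad}+6$. Indeed, a good index that is not regular has $z_k\le3$, and it lies at most two places before a bad index or before $n+1$.

Combining them gives
$$\begin{aligned}e^\varepsilon C_{\mathcal A}-e\,C_{\mathcal Q}&\ge-e+0.003S_{\rm bad}+0.35\eta S_{\rm reg}-8.2\eta(S-S_{\rm reg})\\&\ge-e+0.003S_{\rm bad}+0.35\eta S-8.55\eta(7S_{\rm bad}+6)\\&\ge0.35\eta S-3\\&\ge4\cdot10^{-5}\,C_{\mathcal Q}-4.\end{aligned}$$
Summing over the phases yields
$$e^\varepsilon\,\mathbb E[\mathrm{cost}(\mathcal A)]\ge(e+4\cdot10^{-5})\big(\mathbb E[\mathrm{cost}(\mathcal Q)]-x_N\big)-4M.$$
Moreover, $\mathbb E[\mathrm{cost}(\mathcal Q)]$ is finite and at least $MN(1-e^{-\varepsilon})$. Choosing $\varepsilon$ small, then $N$ large, and then $M$ large makes the ratio exceed $e+10^{-5}$. ∎
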